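# Mislearning from Censored Data: A Short Proof of Convergence in Optimal-Stopping Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He (2022) shows that agents who misjudge the correlation between draws in a stopping problem, and who learn from censored experience, converge almost surely to a unique steady state. Under the gambler's fallacy they end up too pessimistic and stop too soon. I give a short, self-contained proof. The posterior depends on three running sums and concentrates at a constrained least-squares estimate. A convexity inequality shows that, in the limit, the constraint can only pull behavior toward the steady state. The long-run error in the stopping threshold is therefore at most a fixed fraction of itself. The proof allows any prior whose support is compact, convex, and contains the steady-state belief. A few more lines extend it to arbitrarily strong negative feedback.

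## 1 Introduction

A roulette player who bets on red after a run of black expects luck to correct itself. A homeowner makes the same mistake, the *gambler's fallacy*, if she turns down a low offer and concludes that a high one is now due. Her mistake also affects what she learns about the market. She sees a second offer only when the first was low, which is when she expects a rebound. The rebound tends not to come, so she blames the market. The next seller, who takes her advice, settles for less and produces even more selective data.

He (2022) determines where this process ends. Beliefs and stopping thresholds converge almost surely to a unique steady state, and the direction of the correlational mistake fixes the direction of the long-run errors. His Propositions 1–3 describe the steady state, and his Proposition 7 establishes convergence. (Numbering follows the arXiv version of August 2021.) Nearly all of the difficulty lies in convergence. That proof uses nine lemmas, which include a uniform law of large numbers, separate posterior bounds in two directions, and a treatment of the edges of the prior's support. It then iterates bounds on beliefs and behavior.

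In this paper, I prove all four results and replace the convergence argument with one deterministic lemma and one chain of inequalities. The only limit theorem I need is the textbook strong law for martingale differences, applied to three scalar sequences.

The homeowners illustrate the argument. Let $L$ be the largest distance from the steady-state threshold that their thresholds keep approaching. Each seller in effect averages the second offers seen so far, after adjusting them for the reversal she believes in. If thresholds eventually stay within about $L$ of the steady state, then this average recommends a threshold within about $|\rho|L$ of it, where $|\rho|<1$ is He's contraction constant. Hence $L\le|\rho|L$, and $L=0$.

The obstacle is that a Bayesian with a bounded, two-dimensional prior may not follow the average. When the data point outside her support, she distorts her beliefs about both means. The key observation is that this distortion need not be computed or ruled out. By convexity, the threshold she picks is asymptotically *between* the steady-state threshold and the one the average recommends. So the bound on $L$ survives.

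Section 2 sets up the model and Section 3 derives the steady state. Section 4 gives the convergence result, Section 5 discusses earlier work, and Section 6 concludes. The Appendix contains complete proofs.

## 2 Model

The model is that of He (2022).

### 2.1 The Stage Game and the True Distribution

An agent sees a draw $x_1$. She may stop and receive $x_1$, or continue, see $x_2$, and receive
$$q\max(x_1,x_2)+(1-q)x_2-\kappa .$$
She knows the recall probability $q\in[0,1)$ and the cost $\kappa\in\mathbb R$. A strategy is a measurable set $K$ of first draws after which she continues. Her *history* records $x_1$, and also $x_2$ if $x_1\in K$.

Fix a known variance $\sigma^2>0$, and let $\phi(\cdot\mid m)$ be the density of $\mathcal N(m,\sigma^2)$. For $\mu=(\mu_1,\mu_2)$, let $\Psi(\mu;\gamma)$ be the distribution
$$X_1\sim\mathcal N(\mu_1,\sigma^2),\qquad X_2\mid X_1\sim\mathcal N\big(\mu_2-\gamma(X_1-\mu_1),\sigma^2\big).$$
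The truth is $\Psi(\mu^\bullet;r)$, and $\mathbb P$ and $\mathbb E$ refer to it. Shifting all draws and means by a constant shifts both payoffs by that constant. I therefore **normalize $\mu_1^\bullet=0$**. The agents must still learn this value.

### 2.2 Correlational Mistakes

Agents entertain only reversal parameters $\gamma\in[\gamma_l,\gamma_h]$, where $r,\gamma_l,\gamma_h\neq-1$. Let $\gamma_n$ be the point of this interval closest to $r$. The gambler's fallacy is the case $r=0<\gamma_n$. Define the *feedback coefficient*
$$\rho:=\frac{\gamma_n-r}{1+\gamma_n},\qquad\text{so that}\qquad 1-\rho=\frac{1+r}{1+\gamma_n}.$$
He assumes $|\rho|<1$, which always holds under the gambler's fallacy. The weaker condition $\rho<1$ says that $r$ and $\gamma_n$ are on the same side of $-1$.

### 2.3 The Steady State

Let $K$ have positive probability. Its *pseudo-true parameters* are those $(\mu,\gamma)\in\mathbb R^2\times[\gamma_l,\gamma_h]$ that minimize the Kullback–Leibler (KL) divergence from the true distribution of histories under $K$ to the one predicted by $\Psi(\mu;\gamma)$.

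**Definition 1.** A *steady state* is a strategy $K$ of positive probability, together with parameters $(\mu^\infty,\gamma^\infty)$, such that the parameters are pseudo-true for $K$ and $K$ is optimal under $\Psi(\mu^\infty;\gamma^\infty)$.

Strategies that differ on a null set are identified.

## 3 Steady-State Results

### 3.1 Inference from Censored Histories

The first result is He's Proposition 1.

**Proposition 1.** *For any $K$ of positive probability, the unique pseudo-true parameters are*
$$\mu_1^*=0,\qquad \gamma^*=\gamma_n,\qquad \mu_2^*=\mu_2^\bullet+(\gamma_n-r)\,\mathbb E[X_1\mid X_1\in K].$$

The error about $\mu_2$ is the correlational mistake times the average rejected draw.

### 3.2 Stopping Behavior in the Steady State

Let $D(x;\mu,\gamma)$ be the expected gain from stopping rather than continuing after $X_1=x$, under $\Psi(\mu;\gamma)$.

**Lemma 1.** *The function $D$ is continuous. There is a constant $y_0$, depending only on $q,\kappa,\sigma$, such that $D(x;\mu,\gamma)$ has the sign of $(1+\gamma)x-\mu_2-\gamma\mu_1-y_0$.*

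For $\gamma\ne-1$, the agent is thus indifferent only at the cutoff
$$C(\mu;\gamma):=\frac{y_0+\mu_2+\gamma\mu_1}{1+\gamma}.\tag{1}$$
She continues below it if $\gamma>-1$ and above it if $\gamma<-1$. The objectively optimal cutoff is $c^\bullet:=C(\mu^\bullet;r)$.

Write $e(c)$ for the average rejected draw at cutoff $c$. That is, $e(c):=\mathbb E[X_1\mid X_1<c]$ if $\gamma_n>-1$, and $e(c):=\mathbb E[X_1\mid X_1>c]$ if $\gamma_n<-1$. The next fact is standard.

**Lemma 2.** *The function $e$ is differentiable, with $0\le e'\le1$.*

The following result contains He's Propositions 2 and 3.

**Proposition 2.** *If $\rho<1$, there is exactly one steady state. Its cutoff $c^\infty$ and its beliefs satisfy $\gamma^\infty=\gamma_n$ and*
$$c^\infty-\rho\,e(c^\infty)=(1-\rho)c^\bullet,\qquad \mu^\infty=\big(0,\ \mu_2^\bullet+(\gamma_n-r)e(c^\infty)\big).\tag{2}$$
*Moreover, $c^\infty-c^\bullet$ has the sign of $r-\gamma_n$.*

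Under the gambler's fallacy $e<0$, so $\mu_2^\infty<\mu_2^\bullet$ and $c^\infty<c^\bullet$. Agents underrate the second draw and accept too many first draws.

## 4 Convergence to the Steady State

As in He's convergence result, suppose now that $\gamma_l=\gamma_h=\gamma>-1$. I drop $\gamma$ from the notation for $C$ and $D$.

The potential draws $(X_{1,t},X_{2,t})_{t\ge1}$ are i.i.d. from the true distribution, and $\mathcal F_t$ is the $\sigma$-algebra generated by the first $t$ pairs. The prior $M_0$ over $\mu$ has compact convex support $\Theta\subset\mathbb R^2$. Agent $t$ inherits $M_{t-1}$ and picks a cutoff $C_t$ that maximizes her expected payoff, with ties broken measurably. She continues if $X_{1,t}<C_t$. Bayes' rule, applied to her history, gives $M_t$.

Under the belief $M_t$, the gain from using cutoff $c$ instead of always stopping is
$$-\int_{-\infty}^c\int_\Theta\phi(x\mid\mu_1)D(x;\mu)\,dM_t(\mu)\,dx .$$
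Let $J$ be the compact interval $C(\Theta)$. By Lemma 1, the inner integral is continuous in $x$, negative to the left of $J$, and positive to the right of $J$. So optimal cutoffs exist and satisfy
$$C_{t+1}\in J,\qquad \int_\Theta w(C_{t+1},\mu)\,D(C_{t+1};\mu)\,dM_t(\mu)=0,\tag{3}$$
with $w(c,\mu)=\phi(c\mid\mu_1)$. He's appendix also describes the cutoff by an unweighted indifference condition (his Lemma A.5), which gives (3) with $w\equiv1$. I use only that (3) holds for some fixed continuous $w>0$, so both descriptions are covered.

**Proposition 3.** *Suppose $|\rho|<1$ and $\mu^\infty\in\Theta$. Then, almost surely,*
$$C_t\to c^\infty\qquad\text{and}\qquad\int_\Theta\|\mu-\mu^\infty\|\,dM_t(\mu)\to0 .$$

He's Proposition 7 is the case where $r\ne\gamma$ and the prior has a positive, continuously differentiable density on a rectangle with $\mu^\infty$ in its interior.

### 4.1 Proof Outline for Proposition 3

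Center the problem at the steady state by setting
$$a:=\mu_1,\qquad b:=\mu_2+\gamma\mu_1-\mu_2^\infty,\qquad Y_s:=X_{2,s}+\gamma X_{1,s}-\mu_2^\infty .$$
The map $\mu\mapsto(a,b)$ is an affine bijection, and from now on I view $\Theta$ and $M_t$ in these coordinates. Then $\Theta$ is compact and convex, and it contains the origin, which is the steady-state belief. By (1), the cutoff for $(a,b)$ is $c^\infty+b/(1+\gamma)$.

Given $(a,b)$, agents regard $X_{1,s}$ and $Y_s$ as independent Gaussians with means $a$ and $b$ and variance $\sigma^2$. With $I_s:=\mathbf 1\{X_{1,s}<C_s\}$, their posterior therefore depends only on $t$ and
$$A_t:=\sum_{s\le t}X_{1,s},\qquad N_t:=\sum_{s\le t}I_s,\qquad B_t:=\sum_{s\le t}I_sY_s .$$
The main step is the following deterministic lemma.

**Lemma 3.** *Suppose $\mu^\infty\in\Theta$. Fix a sample path and a subsequence of rounds along which $(A_t,N_t,B_t)/t\to(0,p,p\beta)$, where $p>0$ and $\beta\in\mathbb R$. Along this subsequence, $M_t$ converges weakly to a point mass at some $(\hat a,\hat b)$, the cutoff $C_{t+1}$ converges to $c^\infty+\hat b/(1+\gamma)$, and*
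$$\hat a^2+p\,\hat b^2\le p\,\beta\,\hat b.\tag{4}$$
*In particular, $\hat b$ lies weakly between $0$ and $\beta$, and $\hat a=\hat b=0$ if $\beta=0$.*

Inequality (4) says that moving the best-fitting belief toward the steady state cannot improve its fit. It holds wherever that belief lies in $\Theta$. For this reason I need no separate argument for the edges, and no preliminary proof that agents learn $\mu_1$.

Now let $L:=\limsup_t|C_t-c^\infty|$, and take a subsequence that attains $L$ and to which Lemma 3 applies. The strong law and Lemma 2 give $|\beta|\le|\gamma-r|L$, so
$$L=\frac{|\hat b|}{1+\gamma}\le\frac{|\beta|}{1+\gamma}\le|\rho|L.\tag{5}$$
Thus $L=0$. A second use of Lemma 3, with $\beta=0$, shows that beliefs converge.

### 4.2 Strong Negative Feedback

Chain (5) uses only the size of $\hat b$. Lemma 3 also restricts its sign, which makes the contraction condition unnecessary when agents underestimate reversals.

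**Proposition 4.** *Proposition 3 remains true with $\rho\le0$ in place of $|\rho|<1$.*

The two propositions together cover all $r,\gamma>-1$. With independent draws, for example, Proposition 4 adds the range $-1<\gamma\le-1/2$. The restriction $r>-1$ cannot simply be dropped, since He's Example 1 has $r=-2$, $\gamma=0$, and no steady state.

## 5 Related Theoretical Literature

The model and the main conclusions are due to He (2022). His formulation of the bias follows Rabin and Vayanos (2010), and his steady state is the Berk–Nash equilibrium of Esponda and Pouzo (2016). I also take three ingredients from his analysis: the index $\mu_2+\gamma\mu_1$, the linearity of the cutoff, and the constant $|\rho|$ obtained from the truncated Gaussian mean.

His convergence proof adapts Heidhues, Kőszegi, and Strack (2018), who use a martingale law of large numbers to bound long-run beliefs and actions in terms of each other. Chain (5) is a one-step form of that idea. He applies the law to likelihood derivatives at every parameter value and obtains uniformity from Andrews (1992). Here, sufficient statistics remove the need for that step, and inequality (4) takes the place of the directional and boundary estimates in his Lemmas A.6 and A.11.

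Several papers develop general methods. Heidhues, Kőszegi, and Strack (2021) apply stochastic approximation when the posterior has a one-dimensional summary statistic. Esponda, Pouzo, and Yamamoto (2021) show, with finitely many actions, that beliefs track the best fit to the past frequency of actions. Frick, Iijima, and Ishii (2023) obtain convergence criteria from martingales built on an order over subjective models.

The closest in spirit is Esponda and Pouzo (2025). They show that every action approached infinitely often is Berk–Nash rationalizable, so that actions converge when only one action is rationalizable. To use such a theorem here, one would still have to control the best fit on a bounded support under mixtures of cutoffs, which is what (4) and (5) do. Once that is done, the strong law and a short concentration estimate finish the proof without the general theory.

The individual tools are classical. The concentration estimate is the argument of Berk (1966). Inequality (4) is the first-order condition for projection onto a convex set. The proof of Proposition 4 uses the squared-distance recursion of Blackwell (1956), and one-sided stability conditions like $\rho<1$ are familiar from least-squares learning (Bray, 1982). My contribution is to combine these tools into a short proof of He's theorem under weaker hypotheses.

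## 6 Concluding Remarks

Convergence in this model follows from three facts. Agents average their data, a convex support can only pull their limiting cutoff toward the steady state, and the average rejected draw moves at most one for one with the cutoff.

The proof relies on the Gaussian likelihood in He's statement. I do not treat the log-concave variant in an earlier version of his paper, or his supplementary results on comparative statics and unknown variances. A natural next question is whether the method extends to agents who also learn $\gamma$ along the way. The change of coordinates is then nonlinear and need not preserve convexity.

# Appendix

## A1 Proofs

### A1.1 Proof of Proposition 1

The KL divergence between $\mathcal N(m,\sigma^2)$ and $\mathcal N(m',\sigma^2)$ is $(m-m')^2/(2\sigma^2)$. Given $X_1$, the subjective and true means of $X_2$ differ by $\mu_2+\gamma\mu_1-\mu_2^\bullet-(\gamma-r)X_1$. Let $m_K$ and $v_K>0$ be the mean and variance of $X_1$ given $X_1\in K$. By the chain rule, $2\sigma^2$ times the divergence between the distributions of histories is
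$$\mu_1^2+\mathbb P(X_1\in K)\Big[\big(\mu_2+\gamma\mu_1-\mu_2^\bullet-(\gamma-r)m_K\big)^2+(\gamma-r)^2v_K\Big].$$
The stated parameters, and no others, minimize all three squares at once. ∎

### A1.2 Proof of Lemma 1

Let $y:=(1+\gamma)x-\mu_2-\gamma\mu_1$ be the excess of $x$ over the subjective conditional mean of $X_2$. Subtracting that mean from both payoffs gives
$$D(x;\mu,\gamma)=\kappa+y-q\,\mathbb E[\max(y,\varepsilon)],\qquad\varepsilon\sim\mathcal N(0,\sigma^2).$$
As a function of $y$, the right side has all its difference quotients in $[1-q,1]$. It is therefore continuous and strictly increasing, with a unique zero $y_0$. ∎

### A1.3 Proof of Lemma 2

Since $\mathbb E[X_1\mid X_1>c]=-\mathbb E[X_1\mid X_1<-c]$, it suffices to treat $e(c)=\mathbb E[X_1\mid X_1<c]$. Raising $c$ adds only values above the current mean, so $e$ is nondecreasing. Given $X_1<c$, the variable $c-X_1$ has density proportional to $\exp\{(2cu-u^2)/(2\sigma^2)\}$ on $u>0$. Differentiating its mean in $c$ gives
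$$1-e'(c)=\operatorname{Var}[X_1\mid X_1<c]/\sigma^2\ge0.\qquad∎$$

### A1.4 Proof of Proposition 2

By Proposition 1 and Lemma 1, steady states correspond to cutoffs $c$ that solve
$$(1+\gamma_n)c=y_0+\mu_2^\bullet+(\gamma_n-r)e(c),$$
with beliefs as in (2). Since $y_0+\mu_2^\bullet=(1+r)c^\bullet$, this equation reads $c-\rho e(c)=(1-\rho)c^\bullet$. By Lemma 2, the left side has derivative at least $\min(1,1-\rho)>0$, so there is exactly one solution $c^\infty$. Rearranging,
$$(1-\rho)(c^\infty-c^\bullet)=(r-\gamma_n)\,\frac{c^\infty-e(c^\infty)}{1+\gamma_n}.$$
The fraction is positive, because $e(c)<c$ when $\gamma_n>-1$ and $e(c)>c$ when $\gamma_n<-1$. ∎

### A1.5 Proof of Lemma 3

All limits are along the given subsequence. The likelihood of $(a,b)$ is $\prod_{s\le t}\phi(X_{1,s}\mid a)\,\phi(Y_s\mid b)^{I_s}$, so
$$dM_t\propto\exp\Big(-\frac{tQ_t}{2\sigma^2}\Big)\,dM_0,\qquad Q_t(a,b):=a^2-2\frac{A_t}{t}a+\frac{N_t}{t}b^2-2\frac{B_t}{t}b .$$
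The coefficients converge, so $Q_t$ converges uniformly on $\Theta$ to $Q(a,b):=a^2+pb^2-2p\beta b$. This function is strictly convex, so it has a unique minimizer $\hat z=(\hat a,\hat b)$ on $\Theta$.

*The inequality.* The segment from the origin to $\hat z$ lies in $\Theta$. Hence $\lambda\mapsto Q(\lambda\hat z)$ is minimized over $[0,1]$ at $\lambda=1$. Its derivative there, $2(\hat a^2+p\hat b^2-p\beta\hat b)$, is thus at most zero. This is (4).

*Beliefs.* Let $V$ be an open neighborhood of $\hat z$. By compactness, there is $\eta>0$ with $Q\ge Q(\hat z)+4\eta$ on $\Theta\setminus V$. The open set $W:=\{Q<Q(\hat z)+\eta\}$ contains $\hat z$, a point of the prior's support, so $M_0(W)>0$. Once $|Q_t-Q|\le\eta$ on $\Theta$,
$$M_t(\Theta\setminus V)\le\frac{\exp(-t\eta/(2\sigma^2))}{M_0(W)}\to0 .$$
So $M_t$ converges weakly to the point mass at $\hat z$.

*Cutoffs.* Let $c$ be any limit point of $C_{t+1}$ in the compact set $J$. Since $wD$ is uniformly continuous on $J\times\Theta$, passing to the limit in (3) gives $w(c,\hat z)D(c;\hat z)=0$. By Lemma 1, $c=c^\infty+\hat b/(1+\gamma)$. ∎

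### A1.6 Proof of Proposition 3

I use the strong law in the following form. If $(\xi_s)$ is adapted to $(\mathcal F_s)$ and $\sup_s\mathbb E[\xi_s^2]<\infty$, then almost surely
$$\sum_{s\le t}\big(\xi_s-\mathbb E[\xi_s\mid\mathcal F_{s-1}]\big)=o(t).$$
(Dividing the $s$-th term by $s$ gives an $L^2$-bounded martingale. It converges almost surely, and Kronecker's lemma applies. See Williams, 1991, Chapter 12.)

Let $F$ be the true distribution function of $X_1$, and put
$$p_s:=F(C_s),\qquad d_s:=(\gamma-r)\big(e(C_s)-e(c^\infty)\big).$$
By (2), $\mathbb E[Y_s\mid X_{1,s}]=(\gamma-r)(X_{1,s}-e(c^\infty))$. The cutoff $C_s$ is $\mathcal F_{s-1}$-measurable, and the draws of round $s$ are independent of $\mathcal F_{s-1}$. So $X_{1,s}$, $I_s$, and $I_sY_s$ have conditional means $0$, $p_s$, and $p_sd_s$. Their second moments are at most $\sigma^2$, $1$, and $\mathbb E[Y_1^2]$. Hence, almost surely,
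$$A_t=o(t),\qquad N_t=\sum_{s\le t}p_s+o(t),\qquad B_t=\sum_{s\le t}p_sd_s+o(t).\tag{6}$$
Fix a path on which (6) holds. Because $C_s\in J$, the $p_s$ are bounded away from zero and the $d_s$ are bounded. Therefore every subsequence of rounds has a further subsequence to which Lemma 3 applies.

Let $L:=\limsup_t|C_t-c^\infty|$, which is finite. Lemma 2 gives $\limsup_s|d_s|\le|\gamma-r|L$, so (6) implies
$$|B_t|\le|\gamma-r|\,L\,N_t+o(t).$$
Choose a subsequence along which $|C_{t+1}-c^\infty|\to L$ and Lemma 3 applies. Dividing the last display by $t$ and taking limits gives $|\beta|\le|\gamma-r|L$. Lemma 3 now yields
$$L=\frac{|\hat b|}{1+\gamma}\le\frac{|\beta|}{1+\gamma}\le|\rho|L .$$
Since $|\rho|<1$, we get $L=0$. That is, $C_t\to c^\infty$.

It follows that $p_s\to F(c^\infty)>0$ and $d_s\to0$. By (6), Lemma 3 applies to the whole sequence with $\beta=0$. So $M_t$ converges weakly to the point mass at the steady-state belief. As $\|\mu-\mu^\infty\|$ is bounded and continuous on $\Theta$, its integral against $M_t$ tends to zero. ∎

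### A1.7 Proof of Proposition 4

Equation (6) and the remark on subsequences after it did not use $|\rho|<1$. Fix a path on which (6) holds, and let $Z_t:=\sum_{s\le t}p_sd_s$. Take a subsequence along which $Z_tp_{t+1}d_{t+1}/t$ tends to its limit superior and Lemma 3 applies. With $c:=c^\infty+\hat b/(1+\gamma)$,
$$\limsup_t\frac{Z_tp_{t+1}d_{t+1}}{t}=p\,F(c)\,(\gamma-r)\,\beta\,\big(e(c)-e(c^\infty)\big)\le0 .$$
The inequality holds because $\gamma\le r$, $\beta\hat b\ge0$, and $e$ is nondecreasing. So for every $\epsilon>0$ and all large $t$,
$$Z_{t+1}^2-Z_t^2=2Z_tp_{t+1}d_{t+1}+(p_{t+1}d_{t+1})^2\le\epsilon t .$$
Summing over $t$ gives $Z_t=o(t)$, and hence $B_t=o(t)$. Thus $\beta=0$ whenever Lemma 3 applies. Every subsequence of $(M_t,C_{t+1})$ therefore has a further subsequence converging to the steady-state point mass and $c^\infty$, so the whole sequence converges. The statement about the integral follows as before. ∎
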